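\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Av}{\mathbb{P}_3}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Efficient inference for the indirect effect when high-dimensional mediators may react to the outcome}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Some of the variables measured as potential mediators may be consequences of the outcome, and existing methods for high-dimensional mediation analysis are then invalid. We study the sparse linear mediation model in which any mediator may react to the outcome, feedback is allowed, and the dependence among the mediators is unrestricted. We find the efficiency bound for the indirect effect and attain it in polynomial time, without deciding which mediators are reactive. The bound is governed by the excess $J$ of the standardized Fisher information of the outcome error over that of a normal error. Under complete mediation, the mediators guarantee a gain over the total effect estimator if and only if $J>0$. One estimator is uniformly valid whether or not the error is normal, is asymptotically never worse than least squares, and attains the bound. Under incomplete mediation, efficient root-$n$ inference is possible whenever $J>0$. These results require the outcome error to account for more than half of the variance of the outcome. We show that this threshold is sharp for identification, and that below it one can compute a list of estimates, of the smallest possible worst-case length, that contains an efficient one.
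\end{abstract}

\section{Introduction}

A genetic variant whose association with a phenotype is too weak to detect can sometimes be found through the genes that it regulates. When there is no direct effect, the total effect equals the indirect effect, and the latter can be estimated with smaller variance \citep{kenny,zhao}. \citet{zhou} proved that this gain survives when the mediators outnumber the subjects, and used it to find a variant that a standard association study had missed.

Their analysis assumes that the outcome affects none of the mediators. This is hard to defend for expression data, where associations with a trait often reflect the effect of the trait on the gene \citep{porcu}. It is the first limitation that \citet{zhou} discuss, and they suggest screening out the reactive genes beforehand. Later procedures relax other assumptions but keep this one \citep{guo,lin,lahiry}. Screening does not settle the matter. With normal errors, reactive genes cannot in general be told apart from causal ones. With other errors, a reaction of order $n^{-1/2}$ is too weak to be detected reliably, yet strong enough to bias a confidence interval. It has therefore been unclear whether the gain comes from the mediators or from the assumption about their direction.

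In this paper we determine how much of the gain remains when the directions are unknown. Let the outcome error have variance $\sigma_1^2$ and Fisher information $I$ for location, and put
\[
J=\sigma_1^2I-1 .
\]
Then $J\ge0$, with equality only for a normal error. For this summary, suppose that the exposure has unit variance and that no mediator is both a cause and a consequence of the outcome. Let $\sigma_2^2$ be the variance that the mediator errors contribute to the outcome, and let $\Gamma$ measure the strength of the effect of the exposure on the mediators; both are defined in Section~\ref{sec:model}. The asymptotic variances are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\hline
 & Incomplete mediation & Complete mediation\\
\hline
Least squares for the total effect & & $\sigma_2^2+\sigma_1^2$\\
\citet{zhou}, directions known & $\sigma_2^2+\sigma_1^2\Gamma$ & $\sigma_2^2+\sigma_1^2\Gamma/(1+\Gamma)$\\
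This paper, directions unknown & $\sigma_2^2+\sigma_1^2\Gamma/J$ & $\sigma_2^2+\sigma_1^2\Gamma/\{J+(1+J)\Gamma\}$\\
\hline
\end{tabular}
\end{center}

We show that the last row is the efficiency bound, and we attain it at the sparsity level $s\log p=o(n^{1/2})$ used when the directions are known. When all errors are normal, the gain in power disappears entirely, at every sample size. When $J\ge1$, our variances are no larger than those of \citet{zhou}. Under complete mediation non-normality need not be assumed, because our procedure can verify it and otherwise reverts to least squares.

\section{Proposed methods}

\subsection{\label{sec:model}Mediation model and notation}

We observe $n$ independent copies of an outcome $Y$, a scalar exposure $S$, and a vector $G$ of $p$ potential mediators, where $p$ may exceed $n$. The model is
\begin{equation}\label{eq:model}
Y=G^\top\alpha_0+S\alpha_1+\epsilon_1,\qquad G=\gamma S+\eta Y+E,
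\end{equation}
where $S$, $\epsilon_1$ and $E$ are mutually independent with mean zero, and $\eta^\top\alpha_0\ne1$. The unknown vector $\eta$ describes the reaction of the mediators to the outcome, and $\eta=0$ gives the model of \citet{zhou}. The components of $E$ may depend on each other in any way, so linear regulation among the mediators and hidden causes of the mediators alone are covered. Let $\Sigma_E=\var(E)$, $\epsilon_2=E^\top\alpha_0$ and $\sigma_j^2=\var(\epsilon_j)$.

Put $\nu=1/(1-\eta^\top\alpha_0)$. Solving \eqref{eq:model} gives $Y=\theta S+\nu(\epsilon_1+\epsilon_2)$, where $\theta=\nu(\alpha_1+\gamma^\top\alpha_0)$ is the total effect. The direct effect, with $G$ held fixed, is $\alpha_1$. Our target is the indirect effect
\[
\beta_0=\theta-\alpha_1=(\gamma+\theta\eta)^\top\alpha_0 .
\]
There is no feedback if $\eta_j\alpha_{0j}=0$ for every $j$, and then $\nu=1$ and $\beta_0=\gamma^\top\alpha_0$. Mediation is complete if $\alpha_1$ is known to be zero, and incomplete otherwise. We also need
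\[
\omega=\Sigma_E^{-1}(\gamma+\alpha_1\eta),\qquad \xi=\omega^\top E,\qquad \Gamma=\var(\xi),\qquad \pi=\nu^2\sigma_1^2/\var(Y).
\]
Thus $\pi$ is the share of the variance of the outcome that is due to its own error.

Let $Z=(Y,S,G^\top)^\top$, $\Sigma=\var(Z)$ and $\Sigma_{SS}=\var(S)$. The coordinate vectors are $e_j$, and those for $Y$ and $S$ are written $y$ and $e_S$. With $w=(1,-\alpha_1,-\alpha_0^\top)^\top$ and $a=\nu(1,0,\eta^\top)^\top$,
\begin{equation}\label{eq:split}
Z=a\epsilon_1+Z^\circ,\qquad w^\top a=1,\qquad w^\top Z^\circ=0,\qquad \Sigma w=\sigma_1^2a,
\end{equation}
where $Z^\circ$ is a linear function of $(S,E)$ and so is independent of $\epsilon_1$. Define $u$ by $u^\top Z=S/\Sigma_{SS}-\xi$. Direct calculation gives $\cov(\xi,Y)=\beta_0$ and $\cov(\xi,G)=\gamma+\theta\eta$, and hence
\begin{equation}\label{eq:u}
\Sigma u=e_S+\alpha_1y .
\end{equation}
Since $E=G-\gamma S-\eta Y$, the vector $u$ has at most two more non-zero entries than $\omega$.

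Finally, $\Vert v\Vert_\Sigma=(v^\top\Sigma v)^{1/2}$, the norms $\Vert\cdot\Vert_1$ and $\Vert\cdot\Vert_\infty$ are entrywise, $L=\log(p+n)$, and $\mathcal T=\{1/n,2/n,\dots,1\}$.

\subsection{Intuitions}

Take one gene with $\alpha_0=\alpha_1=0$, so that the exposure has no effect on the outcome. The usual complete mediation estimator converges to $\gamma\eta\sigma_1^2/\var(G)$. A variant that regulates a reactive gene is therefore declared significant with probability tending to one.

The cause is that $G$ is correlated with $\epsilon_1$. However, \eqref{eq:split} shows that $\Ex\{Zh(\epsilon_1)\}=0$ for every function $h$ with
\begin{equation}\label{eq:orth}
\Ex h(\epsilon_1)=0,\qquad \Ex\{\epsilon_1h(\epsilon_1)\}=0,
\end{equation}
whatever the value of $\eta$. These equations are locally informative about $w$ when $\Ex h'(\epsilon_1)\ne0$. By Stein's identity, this is compatible with \eqref{eq:orth} exactly when $\epsilon_1$ is not normal.

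The main difficulty is to find a starting value. The lasso is inconsistent, the equations above can have spurious roots, and we do not know in advance whether any useful $h$ exists. We use the fact that the projection onto an independent component commutes with the slices of the higher cumulants of $Z$. Commutation is a linear constraint, so a convex program can search for the commuting matrix that explains the most variance in $Y$. Two uncorrelated variables cannot each explain more than half of that variance. When $\pi>1/2$, the program therefore finds $\epsilon_1$ if it is non-normal, and correctly reports the absence of non-normality otherwise.

\subsection{\label{sec:incomplete}Inference for indirect effect under incomplete mediation}

Divide the sample into three folds, which for simplicity have equal size. In each step, $\hat\Sigma$ and the other sample moments are computed on the fold being used.

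The first fold gives a rough estimate of the direction of $w$. For linear forms $A_j=v_j^\top Z$, write $M(\cdot)=\Ex(\,\cdot\,e^{itY})$ and define the symmetric trilinear form
\begin{align*}
T_t(v_1,v_2,v_3)={}&M(1)^2M(A_1A_2A_3)+2M(A_1)M(A_2)M(A_3)\\
&-M(1)\{M(A_1)M(A_2A_3)+M(A_2)M(A_1A_3)+M(A_3)M(A_1A_2)\}.
\end{align*}
This is $M(1)^3$ times the third cumulant under the weight $e^{itY}$. Let $\hat T_t$ be its sample version, and put $R=n^{1/2}/L$ and $\tau=L^{3/4}/n^{1/2}$. Over real positive semi-definite matrices $X$,
\begin{equation}\label{eq:sdp}
\begin{split}
&\text{maximize } y^\top\hat\Sigma X\hat\Sigma y\quad\text{subject to}\quad \tr(X\hat\Sigma)=1,\quad \Vert X\Vert_1\le R,\\
&\max_{t\in\mathcal T}\max_{j,l}\,\bigl|\hat T_t(X\hat\Sigma y,e_j,e_l)-\hat T_t(y,e_j,X\hat\Sigma e_l)\bigr|\le\tau .
\end{split}
\end{equation}
For a solution $X$, let $\hat x$ be a leading eigenvector of $X\hat\Sigma$ with $\hat x^\top\hat\Sigma\hat x=1$, and let $\hat\Lambda=\max_{t\in\mathcal T}|\hat T_t(y,\hat x,\hat x)|$.

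The second fold refines this estimate. With $W=\hat x^\top Z$, let
\[
D_t=\Ex(e^{itW})\Ex(ZZ^\top e^{itW})-\Ex(Ze^{itW})\Ex(Ze^{itW})^\top-\{\Ex(e^{itW})\}^2\Sigma .
\]
Among the real and imaginary parts of the sample versions of $D_t$ for $t\in\mathcal T$, let $\hat D$ be the matrix for which $\hat\rho=\hat x^\top\hat D\hat x$ is largest in absolute value. Let $\tilde w=(1,-\tilde\alpha_1,-\tilde\alpha_0^\top)^\top$ minimize $\Vert v\Vert_1$ subject to
\begin{equation}\label{eq:lp}
y^\top v=1,\qquad \min_{t\in\mathcal T}\bigl\Vert\{\hat D-(1/2+t)\hat\rho\hat\Sigma\}v\bigr\Vert_\infty\le\lambda,
\end{equation}
where $\lambda$ is a tuning parameter. Guided by \eqref{eq:u}, set
\begin{equation}\label{eq:riesz}
\tilde u=\argmin_v\bigl\{v^\top\hat\Sigma v/2-v^\top(e_S+\tilde\alpha_1y)+\lambda\Vert v\Vert_1\bigr\}.
\end{equation}

We also choose $h$ on this fold. Let $t_1,t_2,\dots$ enumerate the positive rationals, and call $1$, $x$, $\cos t_jx$ and $\sin t_jx$ for $j\le m$ the basis functions. Let $\mathcal H_m$ be the set of their linear combinations that satisfy \eqref{eq:orth}, and define
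\[
J_m=\sigma_1^2\max_{0\neq h\in\mathcal H_m}\frac{\{\Ex h'(\epsilon_1)\}^2}{\Ex h(\epsilon_1)^2}.
\]
Lemma~\ref{lem:normal} shows that $J_m>0$ for large $m$ unless $\epsilon_1$ is normal, and that $J_m$ increases to $J$ when $I$ is finite. If $J_m>0$, let $h$ be the maximizer with $\Ex h'(\epsilon_1)=1$, and let $g(x)=\{x+J_mh(x)\}/(1+J_m)$. Then
\begin{equation}\label{eq:gh}
\Ex h(\epsilon_1)^2=\frac{\sigma_1^2}{J_m},\qquad \Ex g'(\epsilon_1)=1,\qquad \Ex g(\epsilon_1)^2=\Ex\{\epsilon_1g(\epsilon_1)\}=\frac{\sigma_1^2}{1+J_m}.
\end{equation}
Define $\tilde\sigma_1^2$, $\tilde J$, $\tilde h$ and $\tilde g$ in the same way from the empirical distribution of $\tilde\epsilon=\tilde w^\top Z$. Let $\tilde\Sigma_{SS}$ be the average of $S^2$, let $\tilde\xi=S/\tilde\Sigma_{SS}-\tilde u^\top Z$, and let $\tilde\theta$ and $\tilde\nu$ be the slopes in the simple regressions of $Y$ on $S$ and of $Y$ on $\tilde\epsilon$.

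The third fold removes the bias. Writing $\Av$ for the average over it, put
\begin{equation}\label{eq:est}
\begin{split}
\hat a&=\tilde\alpha_1+\Av\{S\tilde g(\tilde\epsilon)/\tilde\Sigma_{SS}-\tilde\xi\,\tilde h(\tilde\epsilon)\},\\
\hat\theta&=\tilde\theta+\Av[S\{Y-\tilde\theta S+\tilde\nu\tilde g(\tilde\epsilon)-\tilde\nu\tilde\epsilon\}]/\tilde\Sigma_{SS}.
\end{split}
\end{equation}
These estimate the direct and total effects. Our estimator $\hat b$ of $\beta_0$ is the average of $\hat\theta-\hat a$ over the three cyclic rotations of the folds.

\subsection{Inference for indirect effect under complete mediation}

When $\alpha_1=0$, the statistic $\hat a$ estimates zero and can serve as a control variate for $\hat\theta$. Let $\tilde b$ be the average over the rotations of
\[
\hat\theta-\frac{\tilde\nu\tilde J}{\tilde J+(1+\tilde J)\tilde\Sigma_{SS}\tilde\Gamma}\,\hat a,
\]
where $\tilde\Gamma$ is the average of $\tilde\xi^2$ over the second fold.

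This estimator cannot be trusted if $\epsilon_1$ is nearly normal, so we combine it with the least squares slope $\tilde b_{OLS}$ of $Y$ on $S$ in the full sample. For a threshold $\delta>0$, let $\chi(x)=\min\{1,\max(x/\delta-1,0)\}$, and let $\hat\chi$ be the smallest value of $\chi\{\min(\hat\Lambda,\tilde J)\}$ over the rotations. Our final estimator is
\begin{equation}\label{eq:star}
b^*=\hat\chi\,\tilde b+(1-\hat\chi)\,\tilde b_{OLS}.
\end{equation}
If any quantity in the construction is undefined, we set $\hat b=\tilde b=\hat\chi=0$.

\subsection{Connections to existing work}

That non-normal errors can reveal causal direction is due to \citet{shimizu}, and to \citet{lacerda} for models with feedback. \citet{wangdrton} recover high-dimensional acyclic graphs, assuming mutually independent errors, bounded in-degree and a strong faithfulness condition. \citet{wangkolar} construct confidence sets that allow for an uncertain causal order when $p$ is small relative to $n^{1/2}$. In fixed dimensions, \citet{lee} give tests for simultaneous equations that remain valid near normality. \citet{mo} treat feedback between two traits using many genetic variants. Here $p$ may exceed $n$, there is one exposure, and no graph among the mediators is assumed or estimated.

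Estimating functions that satisfy \eqref{eq:orth} come from independent component analysis \citep{amari,chenbickel}. The factor $1/J$ is familiar from the extraction of one component in fixed dimensions \citep{hyvarinen,kautsky}. Program \eqref{eq:sdp} combines derivatives of the log characteristic function \citep{yeredor,goyal}, the use of commuting matrices to find invariant subspaces \citep{maehara}, and the relaxation of sparsity of \citet{daspremont}. \citet{podosinnikova} use a different semi-definite program when all sources are independent. Program \eqref{eq:lp} is modeled on the Dantzig selector \citep{candes}, while \eqref{eq:riesz} and the cross-fitting follow \citet{chernozhukov}. What we add are the efficiency bounds for mediation, their attainment in high dimensions with unrestricted dependence in $E$, the verification of non-normality that makes \eqref{eq:star} valid, and the thresholds for $\pi$.

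\section{Theoretical Results}

\subsection{Incomplete Mediation}

The following assumptions involve a fixed constant $K\ge2$.

\begin{assumption}\label{a:tails}
For every $v\ne0$, $\Ex\exp\{(v^\top Z)^2/(K\Vert v\Vert_\Sigma)^2\}\le2$. The eigenvalues of $\Sigma$ are at least $1/K$. The diagonal entries of $\Sigma$, the variance $\sigma_1^2$ and the density of $\epsilon_1$ are at most $K$.
\end{assumption}

\begin{assumption}\label{a:sparse}
The vectors $\alpha_0$ and $\omega$ have at most $s\ge1$ non-zero entries each, and $sL=o(n^{1/2})$.
\end{assumption}

\begin{assumption}\label{a:share}
The share of the outcome error satisfies $\pi\ge1/2+1/K$.
\end{assumption}

When $\eta=0$, the vector $\omega$ is proportional to $\var(G)^{-1}\cov(G,S)$, which \citet{zhou} assume to be approximately sparse. Under complete mediation $\omega$ does not involve $\eta$, so every mediator may be reactive. No lower bound is placed on any non-zero coefficient. Assumption~\ref{a:share} is examined in Section~\ref{sec:share}.

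Our results hold along every sequence of distributions that satisfies the stated assumptions, and so are uniform. Unless we say otherwise, $m$ and $\delta$ are fixed. Throughout, $\lambda=C_0(L/n)^{1/2}$ for a sufficiently large $C_0$ that depends only on $K$.

\begin{theorem}\label{thm:initial}
Let $\Lambda=\max_{t\in\mathcal T}|T_t(y,w,w)|/\sigma_1^2$. Under Assumptions~\ref{a:tails}--\ref{a:share}, $\hat\Lambda-\Lambda=o_P(1)$. If also $\liminf J_m>0$, then $\Vert\tilde w-w\Vert_\Sigma=O_P\{(sL/n)^{1/2}\}$.
\end{theorem}

The second statement recovers the usual lasso rate although every mediator may be endogenous. The first says that $\Lambda$, a measure of the non-normality of $\epsilon_1$, is estimated consistently even when $\epsilon_1$ itself is not identified.

To describe $\hat b$, define
\[
U_a=Sg(\epsilon_1)/\Sigma_{SS}-\xi h(\epsilon_1),\qquad U_\theta=\nu S\{\epsilon_2+g(\epsilon_1)\}/\Sigma_{SS},
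\]
\[
V_I(J)=\frac{\nu^2\sigma_2^2}{\Sigma_{SS}}+\frac{\sigma_1^2\Gamma}{J}+\frac{(\nu-1)^2\sigma_1^2}{(1+J)\Sigma_{SS}} .
\]
Estimates of this and the other variances are given in Section~\ref{sec:implementation}.

\begin{theorem}\label{thm:incomplete}
Under Assumptions~\ref{a:tails}--\ref{a:share}, if $\liminf J_m>0$, then
\[
\hat b-\beta_0=\frac1n\sum_{i=1}^n(U_{\theta i}-U_{ai})+O_P(sL/n),
\]
and the summands have mean zero and variance $V_I(J_m)$. Let $z$ be a positive standard normal quantile. The interval $\hat b\pm\{z(\hat V_I/n)^{1/2}+\ell_n\}$ has at least its nominal coverage asymptotically if $n\ell_n/(sL)\to\infty$. If $\liminf V_I(J_m)>0$, its coverage with $\ell_n=0$ tends to the nominal level.
\end{theorem}

One can take $\ell_n=o(n^{-1/2})$. This negligible widening covers the case in which $\alpha_0$ and $\gamma$ are both zero or nearly so.

\subsection{Complete Mediation}

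The asymptotic variance of $\tilde b_{OLS}$ is $V_0=\nu^2(\sigma_1^2+\sigma_2^2)/\Sigma_{SS}$. Put $V_C(0)=V_0$ and, for $J>0$,
\[
V_C(J)=\nu^2\left\{\frac{\sigma_2^2}{\Sigma_{SS}}+\frac{\sigma_1^2\Gamma}{J+(1+J)\Sigma_{SS}\Gamma}\right\}<V_0 .
\]

\begin{theorem}\label{thm:complete}
Let $\alpha_1=0$ and let Assumptions~\ref{a:tails}--\ref{a:share} hold.

(i) If $\liminf J_m>0$, the conclusions of Theorem~\ref{thm:incomplete} hold for $\tilde b$, with $V_C$ in place of $V_I$ and with summands $U_\theta-k_0U_a$, where $k_0=\nu J_m/\{J_m+(1+J_m)\Sigma_{SS}\Gamma\}$.

(ii) With no condition on $J_m$, the L\'evy distance between the distribution of $n^{1/2}(b^*-\beta_0)$ and $N(0,V^*)$ tends to zero, and $\hat V^*-V^*=o_P(1)$, where $\chi_0=\chi\{\min(\Lambda,J_m)\}$ and
\[
V^*=V_C(J_m)+(1-\chi_0)^2\{V_0-V_C(J_m)\}\le V_0 .
\]
\end{theorem}

\begin{corollary}\label{cor}
There are sequences $m\to\infty$ and $\delta\to0$, depending only on $K$, $C_0$ and the sequences $p$ and $s$, for which Theorem~\ref{thm:complete}(ii) remains true and the following holds. If $\epsilon_1$ has a fixed density with finite Fisher information, then $V^*-V_C(J)\to0$. If moreover $J>0$, then under incomplete mediation the L\'evy distance between the distribution of $n^{1/2}(\hat b-\beta_0)$ and $N\{0,V_I(J)\}$ tends to zero.
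\end{corollary}

The gain can change the order of the required sample size. Suppose that $\Sigma_E$ is the identity and that one mediator has $\gamma_j=\alpha_{0j}=\beta_0^{1/2}$, with the other entries of $\gamma$ and $\alpha_0$ equal to zero. Then $s=1$ and $V_C=O(\beta_0)$. By Theorem~\ref{thm:complete}(i), the interval excludes zero with probability tending to one when $\beta_0/\ell_n\to\infty$. Slightly more than $L/\beta_0$ subjects therefore suffice, whereas the total effect test needs of order $1/\beta_0^2$.

\subsection{Optimal Variance}

We now show that these variances cannot be improved. Let $f$ be the density of $\epsilon_1$ and let $\psi=-f'/f$.

\begin{theorem}\label{thm:bound}
Fix $p$ and a distribution satisfying \eqref{eq:model} and Assumption~\ref{a:tails}, with $E$ normal, $f^{1/2}$ continuously differentiable, $\Ex\{(1+\epsilon_1^2)\psi(\epsilon_1)^2\}<\infty$ and $J>0$. Consider the parametric model in which only $\alpha_0$, $\alpha_1$, $\gamma$, $\eta$, $\Sigma_E$ and the scale of $\epsilon_1$ are unknown. The information bound for $\beta_0$ is $V_I(J)$, and it is $V_C(J)$ if $\alpha_1$ is known to be zero.
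\end{theorem}

Hence no regular estimator has a smaller asymptotic variance, and no estimator has a smaller local asymptotic minimax risk under a bounded bowl-shaped loss \citep[Theorems 8.8 and 8.11]{vaart}. Appending independent normal mediators carries the bound over to growing $p$. Our variances depend on $E$ only through $\Sigma_E$, so normal $E$ is least favorable.

The gain is not merely that of fitting a non-normal error in the regression of $Y$ on $S$. For normal $E$, the inequality of \citet{stam} says that the reciprocal Fisher information of $\epsilon_1+\epsilon_2$ is at least $1/I+\sigma_2^2$. A regular estimator that ignores $G$ therefore has variance at least $\nu^2\{\sigma_2^2+\sigma_1^2/(1+J)\}/\Sigma_{SS}$, which exceeds $V_C(J)$ whenever $J>0$.

For $J=0$ there is an exact statement.

\begin{theorem}\label{thm:normal}
Let $P$ satisfy \eqref{eq:model} and Assumption~\ref{a:tails}, with $\alpha_1=0$ and with $\epsilon_1$ and $E$ normal. There is a distribution $P_0$ satisfying \eqref{eq:model}, with normal errors, $\alpha_0=0$, $\alpha_1=0$, $\pi=1$ and the same $\omega$, that has the following property. For every $n$, every test has the same rejection probabilities under $P_0$ and under $P$ as some randomized test that discards the mediators, and the two probabilities differ by at most $(n\beta_0^2/V_0)^{1/2}/2$. Moreover, $P_0$ satisfies Assumption~\ref{a:tails} with a constant that depends only on $K$.
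\end{theorem}

With normal errors, then, the whole gain in power is due to the assumption that no mediator is reactive.

\subsection{\label{sec:share}The Share of the Outcome Error}

The constant $1/2$ in Assumption~\ref{a:share} cannot be lowered in Theorem~\ref{thm:incomplete}, as the case $k=2$ of the next result shows.

\begin{proposition}\label{prop}
For every integer $k\ge2$ and every $\pi_0<1/k$, there is a distribution with $p=k$ that satisfies \eqref{eq:model} in $k$ ways, with indirect effects $1,\dots,k$. Each representation has no feedback, has uniformly distributed $\epsilon_1$ and $\pi>\pi_0$, and satisfies Assumption~\ref{a:tails} for some $K$.
\end{proposition}

This finite ambiguity is the worst that can occur.

\begin{theorem}\label{thm:list}
Fix an integer $k\ge1$. Let Assumptions~\ref{a:tails} and~\ref{a:sparse} hold, with $\pi\ge1/(k+1)+1/K$ and $\liminf J_m>0$. A procedure consisting of polynomially many convex programs returns a list of estimates and variance estimates with the following properties. With probability tending to one the list has at most $k$ entries, and exactly one if $E$ is normal. One entry satisfies the conclusions of Theorem~\ref{thm:incomplete}, or those of Theorem~\ref{thm:complete}(i) under complete mediation.
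\end{theorem}

For normal $E$, the bounds of Theorem~\ref{thm:bound} can therefore be approached by a single estimate however small the fixed share $\pi$ is.

\section{\label{sec:implementation}Implementation}

Let $\tilde\sigma_2^2$ be the average of $\{(Y-\tilde\theta S)/\tilde\nu-\tilde\epsilon\}^2$ over the second fold. We obtain $\hat V_I$ and $\hat V_C$ by substituting $\tilde\sigma_1$, $\tilde\sigma_2$, $\tilde\nu$, $\tilde\Gamma$, $\tilde J$ and $\tilde\Sigma_{SS}$ from the first rotation. With $\hat V_0$ the usual least squares estimate of $V_0$, we take $\hat V^*=\hat V_C+(1-\hat\chi)^2(\hat V_0-\hat V_C)$, read as $\hat V_0$ when $\hat\chi=0$.

Each rotation requires one semi-definite program with $O(np^2)$ constraints, $n$ linear programs and one lasso. The point estimators do not use the value of $s$. The cost is polynomial in $n$ and $p$, but \eqref{eq:sdp} is much larger than the programs of \citet{zhou}, and we have not studied the procedure numerically.

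\section{Discussion}

Knowledge of causal direction can be replaced by information in the shape of the outcome error, and $J$ measures how much of this information there is. The replacement uses the model fully. The reaction must be linear, and $\epsilon_1$ must be independent of $E$, which excludes heteroskedasticity and hidden confounding between the mediators and the outcome. The safeguard in \eqref{eq:star} protects against normality, not against these failures or a violation of Assumption~\ref{a:share}.

Two questions remain open. We have not shown that the sparsity of $\omega$ is necessary, and under incomplete mediation it restricts $\eta$. Also, our bounds are guarantees over all distributions of $E$. When $E$ is far from normal a smaller variance may be possible, and we do not know whether it can be attained in high dimensions.

\appendix

\section{Preliminary results}

Put $\kappa=(L/n)^{1/2}$, $r=s^{1/2}\kappa$ and $\zeta=\tau R=L^{-1/4}$. Then $\kappa=o(\tau)$, $s=o(R)$, $s\kappa\to0$ and $n^{-1/2}=O(r)$. Assumption~\ref{a:tails} gives $1/K\le\sigma_1^2\le K$, $\Vert w\Vert_2\le K$ and $\Vert a\Vert_\infty\le K$. By \eqref{eq:u}, $\Vert u\Vert_\Sigma$ and $\Gamma$ are bounded. Since $\pi$ is bounded below, $|\nu|$ is bounded away from zero and infinity.

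It suffices to prove each asymptotic statement along a further subsequence of an arbitrary subsequence. We therefore assume that $\nu$ converges and that the distribution of $\epsilon_1$ converges weakly to a limit $F$. This limit is sub-Gaussian and has a density bounded by $K$. Moments converge, and the characteristic functions, which are entire, converge uniformly on bounded intervals together with their derivatives. Positive constants $c$ and $C$ may depend on $K$, $C_0$, $m$, $k$ and $F$.

A non-trivial combination of the basis functions has isolated zeros, so their Gram matrix under $F$ is non-singular. Hence $J_m$ is a smooth function of finitely many moments near their limits, and it converges. If its limit is positive, the coefficients of $h$ and $g$ are also smooth functions of these moments.

\begin{lemma}\label{lem:conc}
Let $\mathcal A$ consist of the constant $1$ and at most $(p+n)^2$ fixed linear forms in $Z$, with variances at most $K'$. With probability tending to one, the average of $A_1A_2A_3e^{itA_4}$ over a fold is within $C\kappa$ of its mean, simultaneously for all $A_1,\dots,A_4\in\mathcal A$ and $t\in\mathcal T\cup\{0\}$. Here $C$ depends only on $K$ and $K'$.
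\end{lemma}

\begin{proof}
The centered real and imaginary parts $B$ satisfy $\Ex\exp(|B/C|^{2/3})\le2$. For independent centered variables with this property, Theorem 3.1 of \citet{kuchibhotla} shows that an average of $n/3$ of them exceeds $C'\{(x/n)^{1/2}+x^{3/2}/n\}$ in absolute value with probability at most $2e^{-x}$. Take $x=11L$, note that $L^{3/2}/n=o(\kappa)$, and use a union bound.
\end{proof}

\begin{lemma}\label{lem:normal}
(i) For all $t$, $v$ and $v'$, we have $T_t(w,v,v')=T_t(w,w,w)(a^\top v)(a^\top v')$.

(ii) If $F$ is normal, then $\Lambda\to0$ and $J_m\to0$. Otherwise $\liminf\Lambda>0$.

(iii) For a fixed non-normal distribution of $\epsilon_1$, $J_m>0$ for large $m$. For a fixed distribution with finite Fisher information, $J_m$ increases to $J$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the characteristic function of $\epsilon_1$ and $\varphi^\circ$ that of $Z^\circ$. The characteristic function of $Z$ at $v$ is $\varphi(a^\top v)\varphi^\circ(v)$. Where it is non-zero, $T_t$ is $iM(1)^3$ times the third derivative of its logarithm at $ty$. The function $\varphi^\circ$ is constant in the direction $w$, and $a^\top w=1$. This gives (i), with
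\[
T_t(w,w,w)=i\varphi^\circ(ty)^3\,(\varphi^2\varphi'''-3\varphi\varphi'\varphi''+2\varphi'^3)(\nu t).
\]
Both identities extend by continuity to the isolated values of $t$ at which $M(1)=0$.

The last factor is $\varphi^3(\log\varphi)'''$. By analyticity it vanishes on an interval only for a normal distribution, for which it vanishes everywhere. Also $|\varphi^\circ(ty)|\ge1-Kt^2/2$, and $\Lambda=|\nu|\max_t|T_t(w,w,w)|/\sigma_1^2$. This proves the claims about $\Lambda$. Under a normal distribution, Stein's identity gives $\Ex h'(\epsilon_1)=0$ on $\mathcal H_m$, which completes (ii).

If $J_m=0$ for all $m$, then $\sigma_1^2\Ex q'(\epsilon_1)=\Ex\{\epsilon_1q(\epsilon_1)\}$ for every basis function $q$. Thus $\varphi'(t)=-\sigma_1^2t\varphi(t)$ for all rational $t$, and $\epsilon_1$ is normal. If $I<\infty$, put $\psi_0(x)=\psi(x)-x/\sigma_1^2$. This function satisfies \eqref{eq:orth} and has squared norm $J/\sigma_1^2$ in $L_2(f)$. Integration by parts gives $\Ex h'=\Ex(h\psi_0)$ on $\mathcal H_m$, so $J_m/\sigma_1^2$ is the squared norm of the projection of $\psi_0$ on $\mathcal H_m$. As $m\to\infty$ the basis functions span a dense subspace of $L_2(f)$, and so $J_m\uparrow J$.
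\end{proof}

\section{Proofs of theorems}

\begin{proof}[Proof of Theorem~\ref{thm:initial}]
We prove the second statement whenever $F$ is not normal, which suffices by Lemma~\ref{lem:normal}(ii). We work on the events of Lemma~\ref{lem:conc} for the linear forms given by $w$, $u$ and the $e_j$, and on the second fold also by $\hat x$, conditionally on the first fold.

\emph{Step 1: feasible matrices.} On the first fold write $\ip{v}{v'}=v^\top\hat\Sigma v'$, $|v|^2=\ip vv$ and $\bar w=w/|w|$. Put $c_t=T_t(w,w,w)/\sigma_1^3$, which is bounded. By \eqref{eq:split}, $\ip{\bar w}{e_j}=\sigma_1a_j+O(\kappa)$. Lemmas~\ref{lem:conc} and~\ref{lem:normal}(i) then give, uniformly in $j$, $l$ and $t$,
\begin{equation}\label{eq:entry}
\hat T_t(\bar w,e_j,e_l)=c_t\ip{\bar w}{e_j}\ip{\bar w}{e_l}+O(\kappa).
\end{equation}
For $X=\bar w\bar w^\top$, both terms in the last constraint of \eqref{eq:sdp} thus equal $c_t\ip{\bar w}y\ip{\bar w}{e_j}\ip{\bar w}{e_l}+O(\kappa)$. Also $\Vert\bar w\Vert_1^2=O(s)$. Hence $\bar w\bar w^\top$ is feasible, with objective value $\ip{\bar w}y^2=\{\pi+o(1)\}|y|^2$.

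Let $X$ be any feasible matrix and put $\Pi=X\hat\Sigma$. Let $\mu_1\ge\mu_2\ge\cdots$ be the positive eigenvalues of $X^{1/2}\hat\Sigma X^{1/2}$, with orthonormal eigenvectors $o_j$, and put $x_j=\mu_j^{-1/2}X^{1/2}o_j$. The $x_j$ are orthonormal for $\ip\cdot\cdot$, and
\[
\Pi v=\sum_j\mu_j\ip{x_j}vx_j,\qquad \sum_j\mu_j=1,\qquad \sum_j\mu_jx_jx_j^\top\preceq X .
\]
Every vector $\varsigma$ of signs has $\varsigma^\top X\varsigma\le R$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:l1}
\Bigl\Vert\sum_jb_jx_j\Bigr\Vert_1^2\le R\sum_jb_j^2/\mu_j .
\end{equation}

Call $v$ admissible if $|v|\le C$ and $\Vert v\Vert_1\le CR^{1/2}$. The vectors $y$, $e_S$ and $\bar w$ are admissible, and by \eqref{eq:l1} so is $\Pi v$ whenever $|v|\le C$. Let $v$ and $v'$ be admissible. Then $\ip v{v'}=v^\top\Sigma v'+O(\zeta)$. Summing \eqref{eq:entry} and the last constraint of \eqref{eq:sdp} against $v_jv'_l$ gives
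\begin{align}
\hat T_t(\bar w,v,v')&=c_t\ip{\bar w}v\ip{\bar w}{v'}+O(\zeta),\label{eq:f1}\\
\hat T_t(y,v,\Pi v')&=\hat T_t(\Pi y,v,v')+O(\zeta)=\hat T_t(y,\Pi v,v')+O(\zeta),\label{eq:f2}
\end{align}
where the last equality follows by exchanging $v$ and $v'$.

Suppose that $F$ is not normal. Then $|c_t|\ge c$ for some $t\in\mathcal T$. Put $\mu=\ip{\bar w}{\Pi\bar w}$ and $v'=\Pi\bar w-\mu\bar w$, so that $\ip{\bar w}{v'}=0$ and $\ip{\bar w}{\Pi v'}=|v'|^2$. Take $v=\bar w$ in the first equality of \eqref{eq:f2} and apply \eqref{eq:f1} to both sides. This gives $c_t\ip{\bar w}y|v'|^2=O(\zeta)$. Hence, for every feasible $X$,
\begin{equation}\label{eq:eigen}
|\Pi\bar w-\mu\bar w|=O(\zeta^{1/2}).
\end{equation}
So far we have used only that $\pi$ is bounded below.

\emph{Step 2: the solution.} Now let $F$ be arbitrary and let $X$ solve \eqref{eq:sdp}, so that we may take $x_1=\hat x$. By Step 1 and Assumption~\ref{a:share}, $\ip y{\Pi y}\ge\ip{\bar w}y^2\ge(1/2+c)|y|^2$. Hence $\mu_1\ge1/2+c$, and $\mu_1-\mu_j\ge2c$ for $j\ge2$. With $q=\ip{\hat x}y^2/|y|^2$,
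\[
1/2<\ip y{\Pi y}/|y|^2\le\mu_1q+(1-\mu_1)(1-q),
\]
so $q>1/2$. The line through $y$ thus makes an angle of at most $45^\circ$ with $\hat x$, and an angle bounded away from $45^\circ$ from below with $\bar w$. It follows that $|\ip{\bar w}{\hat x}|\ge c$.

Let $w_\perp=\bar w-\ip{\bar w}{\hat x}\hat x$ and
\[
v=\frac1{\mu_1}\Bigl\{w_\perp+\sum_{j\ge2}\frac{\mu_j}{\mu_1-\mu_j}\ip{\bar w}{x_j}x_j\Bigr\}.
\]
Then $\mu_1v-\Pi v=w_\perp$, and $\hat x$ and $v$ are admissible by \eqref{eq:l1}. Since $\Pi\hat x=\mu_1\hat x$, equation \eqref{eq:f2} gives $\hat T_t(y,\hat x,w_\perp)=O(\zeta)$. Together with \eqref{eq:f1},
\[
\ip{\bar w}{\hat x}\hat T_t(y,\hat x,\hat x)=\hat T_t(y,\hat x,\bar w)+O(\zeta)=c_t\ip{\bar w}y\ip{\bar w}{\hat x}+O(\zeta).
\]
Dividing by $\ip{\bar w}{\hat x}$ shows that $\hat\Lambda=\sigma_1|\nu|\max_t|c_t|+O(\zeta)=\Lambda+O(\zeta)$. This is the first statement.

From now on $F$ is not normal. The inner product of the vector in \eqref{eq:eigen} with $\hat x$ is $(\mu_1-\mu)\ip{\bar w}{\hat x}$, so $\mu=\mu_1+O(\zeta^{1/2})$. The gap below $\mu_1$ then gives $|w_\perp|=O(\zeta^{1/2})$. By admissibility, $\Vert\hat x\mp w/\sigma_1\Vert_\Sigma\to0$ for one choice of sign.

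\emph{Step 3: the refinement.} Condition on the first fold, and let primes denote an independent copy of an observation. Then
\[
D_t=\Ex\bigl[\{(Z-Z')(Z-Z')^\top/2-\Sigma\}e^{it(W+W')}\bigr].
\]
Substitute \eqref{eq:split}. The cross terms change sign when $\epsilon_1$ and $\epsilon_1'$ are exchanged, so they vanish. Thus $D_t=d_taa^\top+D_t^\circ$, where $d_t$ and $D_t^\circ$ are given by the same formula with $\epsilon_1$ and $Z^\circ$, and their variances, inside the braces. In particular $D_t^\circ w=0$. The matrix in braces in $D_t^\circ$ has mean zero and is independent of $(\epsilon_1,\epsilon_1')$, so its expectation against the weight would vanish if the term $\hat x^\top Z^\circ$ were removed from $W$ and likewise from $W'$. Since $\var(\hat x^\top Z^\circ)\to0$, the Cauchy--Schwarz inequality gives, uniformly in $v$ and $t$,
\begin{equation}\label{eq:small}
|v^\top D_t^\circ v|=o(1)\Vert v\Vert_\Sigma^2 .
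\end{equation}
Here we used that $v^\top Z^\circ=\{v-(a^\top v)w\}^\top Z$ is a linear form in $Z$ with variance at most $\Vert v\Vert_\Sigma^2$.

If $\varphi$ is now the characteristic function of $F$ scaled to unit variance, then $d_t/\sigma_1^2=(\varphi'^2-\varphi\varphi''-\varphi^2)(\pm t)+o(1)$ uniformly in $t$. This function is $-\varphi^2\{(\log\varphi)''+1\}$, which does not vanish on any interval. Moreover $\hat x^\top D_t\hat x=d_t/\sigma_1^2+o(1)$. By Lemma~\ref{lem:conc}, the population version $D=daa^\top+D^\circ$ of the selected matrix $\hat D$ therefore has $|d|\ge c$, and $\hat\rho=d/\sigma_1^2+o(1)$. Since $Dw=(d/\sigma_1^2)\Sigma w$, and some $(1/2+t)\hat\rho$ is within $O(1/n)$ of $d/\sigma_1^2$, the vector $w$ satisfies \eqref{eq:lp}. The value of $C_0$ needed for this depends only on $K$.

Let $\rho=(1/2+t)\hat\rho$ be a value at which $\tilde w$ satisfies \eqref{eq:lp}, so that $c\le|\rho|\le C$. Put $Q=D-\rho\Sigma$, $\hat Q=\hat D-\rho\hat\Sigma$, $\Delta=\tilde w-w$ and $v=\Delta-(a^\top\Delta)w$. Because $y^\top\Delta=0$ and $y^\top w=1$, we have $\Delta=v-(y^\top v)w$, and so $\Vert\Delta\Vert_\Sigma\le C\Vert v\Vert_\Sigma$. Because $\Vert\tilde w\Vert_1\le\Vert w\Vert_1$, we have $\Vert\Delta\Vert_1\le2(s+2)^{1/2}\Vert\Delta\Vert_2$. Both $\Vert\Delta\Vert_1$ and $\Vert v\Vert_1$ are therefore at most $Cs^{1/2}\Vert v\Vert_\Sigma$. Now $a^\top v=0$ and $Qw$ is a multiple of $a$, so $v^\top Q\tilde w=v^\top Qv=v^\top D^\circ v-\rho\Vert v\Vert_\Sigma^2$. By \eqref{eq:small} and Lemma~\ref{lem:conc},
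\begin{align*}
c\Vert v\Vert_\Sigma^2\le|v^\top Q\tilde w|
&\le\Vert v\Vert_1\bigl\{\Vert\hat Q\tilde w\Vert_\infty+\Vert(\hat Q-Q)w\Vert_\infty+\Vert\hat Q-Q\Vert_\infty\Vert\Delta\Vert_1\bigr\}\\
&\le Cr\Vert v\Vert_\Sigma+Cs\kappa\Vert v\Vert_\Sigma^2 .
\end{align*}
As $s\kappa\to0$, we conclude that $\Vert\Delta\Vert_\Sigma\le Cr$ and $\Vert\Delta\Vert_1\le Cs^{1/2}r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:incomplete}]
\emph{Step 1: the other nuisance estimates.} We have $\Vert(\hat\Sigma-\Sigma)u\Vert_\infty\le\lambda/2$ and $|\tilde\alpha_1-\alpha_1|\le Cr$. Suppose that the objective in \eqref{eq:riesz} is no larger at $u+v$ than at $u$. By \eqref{eq:u} and the sparsity of $u$,
\[
v^\top\hat\Sigma v/2+\lambda\Vert v\Vert_1/2\le\{2\lambda(s+2)^{1/2}+|\tilde\alpha_1-\alpha_1|\}\Vert v\Vert_2\le Cr\Vert v\Vert_\Sigma .
\]
Hence $\Vert v\Vert_1\le Cs^{1/2}\Vert v\Vert_\Sigma$, so that $v^\top\hat\Sigma v\ge(1-Cs\kappa)\Vert v\Vert_\Sigma^2$, and then $\Vert v\Vert_\Sigma\le Cr$. Thus $\tilde u$ exists, and $\tilde u-u$ obeys the same two bounds as $\Delta=\tilde w-w$.

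These bounds imply that $\tilde\epsilon-\epsilon_1$ and $\tilde\xi-\xi$ have root mean square $O_P(r)$, both in the population and on the second fold. Each sample moment that enters $\tilde\sigma_1$, $\tilde\nu$, $\tilde J$, $\tilde h$ or $\tilde g$ is the average of $Y\tilde\epsilon$, or of $q(\tilde\epsilon)$ for a function with $|q'(x)|\le C(1+|x|)$. By the Cauchy--Schwarz and Chebyshev inequalities it is within $O_P(r)$ of its population value. By smoothness, so are $\tilde\sigma_1$, $\tilde\nu$, $\tilde J$ and the coefficients of $\tilde h$ and $\tilde g$. By the triangle inequality, so are $\tilde\sigma_2$ and $\tilde\Gamma^{1/2}$. The functions $V_I^{1/2}$ and $V_C^{1/2}$ are locally Lipschitz in $(\sigma_1,\sigma_2,\nu,\Gamma^{1/2},J,\Sigma_{SS})$ when $J,\Sigma_{SS}>0$. Hence
\begin{equation}\label{eq:var}
\hat V_I^{1/2}=V_I(J_m)^{1/2}+O_P(r),\qquad \hat V_C^{1/2}=V_C(J_m)^{1/2}+O_P(r).
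\end{equation}

\emph{Step 2: an expansion.} Let $(A,q)$ be one of the pairs $(\xi,h)$, $(S/\Sigma_{SS},g)$ and $(S/\Sigma_{SS},\,x\mapsto\nu g(x)-\nu x)$, and let $(\tilde A,\tilde q)$ be its estimate. We claim that
\begin{equation}\label{eq:expand}
\Av\{\tilde A\tilde q(\tilde\epsilon)\}=\Av\{Aq(\epsilon_1)\}+\Ex q'(\epsilon_1)\,\cov(A,\Delta^\top Z)+O_P(r^2).
\end{equation}
Condition on the first two folds. Fourth moments of linear forms are controlled by their variances, and $q$ is Lipschitz. So $\tilde A\tilde q(\tilde\epsilon)-Aq(\epsilon_1)$ has $L_2$ norm $O_P(r)$, and its average differs from its mean by $O_P(rn^{-1/2})=O_P(r^2)$. To find the mean, write
\[
\tilde q(\tilde\epsilon)=q(\epsilon_1)+(\tilde q-q)(\epsilon_1)+q'(\epsilon_1)\Delta^\top Z+B .
\]
The basis functions have bounded first and second derivatives, so $B$ has $L_2$ norm $O_P(r^2)$. Up to $O_P(r^2)$, the mean is therefore
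\[
\Ex\{(\tilde A-A)q(\epsilon_1)\}+\Ex\{A(\tilde q-q)(\epsilon_1)\}+\Ex\{Aq'(\epsilon_1)\Delta^\top Z\}.
\]
The first term is zero. For the first pair this follows from $\Ex\{Zh(\epsilon_1)\}=0$, and for the others $\tilde A-A$ is a multiple of $S$. The second term is zero because $A$ is centered and independent of $\epsilon_1$. In the third, substitute $Z=a\epsilon_1+Z^\circ$ and use the independence of $(A,Z^\circ)$ and $\epsilon_1$. This proves \eqref{eq:expand}.

\emph{Step 3: conclusion.} Since $\Ex g'=\Ex h'=1$, equation \eqref{eq:expand} gives $\hat a=\tilde\alpha_1+\Av U_a+u^\top\Sigma\Delta+O_P(r^2)$. By \eqref{eq:u}, $u^\top\Sigma\Delta=\alpha_1-\tilde\alpha_1$. For the third pair $\Ex q'=0$, and
\[
\tilde\theta+\Av\{S(Y-\tilde\theta S)\}/\tilde\Sigma_{SS}=\theta+\nu\Av\{S(\epsilon_1+\epsilon_2)\}/\Sigma_{SS}+O_P(1/n).
\]
Therefore
\begin{equation}\label{eq:linear}
\hat a-\alpha_1=\Av U_a+O_P(r^2),\qquad \hat\theta-\theta=\Av U_\theta+O_P(r^2).
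\end{equation}
Averaging over the rotations gives the expansion of $\hat b$.

The variables $S\epsilon_2$, $Sg(\epsilon_1)$ and $\xi h(\epsilon_1)$ are centered and uncorrelated, and \eqref{eq:gh} gives $\var(U_\theta-U_a)=V_I(J_m)$. Each is a product of independent factors whose $L_4$ norms are at most $C$ times their $L_2$ norms. Because the three are uncorrelated, every linear combination of them has this property too. Lyapunov's theorem thus applies to the standardized sum whenever its variance is positive, however small, and the sum is zero otherwise. The coverage statements now follow from \eqref{eq:var}, since $rn^{-1/2}=O(r^2)$ and $r^2=sL/n=o(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete} and Corollary~\ref{cor}]
Put $v_1=\sigma_1^2/\{(1+J_m)\Sigma_{SS}\}$ and $v_2=\sigma_1^2\Gamma/J_m$. By \eqref{eq:gh}, $\var(U_a)=v_1+v_2$ and $\cov(U_\theta,U_a)=\nu v_1$, whose ratio $\nu v_1/(v_1+v_2)$ is $k_0$. So $U_C=U_\theta-k_0U_a$ is uncorrelated with $U_a$, and
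\[
\var(U_C)=\nu^2\{\sigma_2^2/\Sigma_{SS}+v_1v_2/(v_1+v_2)\}=V_C(J_m).
\]
The coefficient of $\hat a$ in $\tilde b$ is $-k_0+O_P(r)$, and $\hat a=O_P(n^{-1/2})$. Part (i) follows from \eqref{eq:var} and \eqref{eq:linear} as before.

For (ii) there are three cases. If $F$ is normal, then $\Lambda\to0$, and $\hat\Lambda=o_P(1)$ by Theorem~\ref{thm:initial}. If $F$ is not normal and $J_m\to0$, the bounds on $\tilde w-w$ still hold, so $\tilde J=o_P(1)$. In both cases $\chi_0=0$ for large $n$, and $b^*=\tilde b_{OLS}$ with probability tending to one, which proves the claim.

In the remaining case $\lim J_m>0$, part (i) applies, and $\hat\chi-\chi_0=o_P(1)$. The influence function of $\tilde b_{OLS}$ is $U_0=\nu S(\epsilon_1+\epsilon_2)/\Sigma_{SS}$, so that of $b^*$ is $U_C+(1-\chi_0)(U_0-U_C)$. By \eqref{eq:gh}, $S\{\epsilon_1-g(\epsilon_1)\}$ is uncorrelated with $S\epsilon_2$, $Sg(\epsilon_1)$ and $\xi h(\epsilon_1)$. Hence
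\[
U_0-U_C=\nu S\{\epsilon_1-g(\epsilon_1)\}/\Sigma_{SS}+k_0U_a
\]
is uncorrelated with $U_C$, and has variance $V_0-V_C(J_m)$. Part (ii) follows from Lyapunov's theorem and \eqref{eq:var}.

For the corollary take $\delta=1/m$. For each fixed $m$, the convergence in (ii) is uniform over the model, and that for $\hat b$ is uniform over the part where $J_m\ge1/m$. Both therefore persist if $m\to\infty$ slowly enough. For a fixed error density with $0<J<\infty$, Lemma~\ref{lem:normal} gives $J_m\to J$ and $\liminf\Lambda>0$, so that $\chi_0=1$ for large $n$. If $J=0$, then $\chi_0=0$ and $V^*=V_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
The density of $(Y,G)$ given $S$ is $|1-\eta^\top\alpha_0|f(Y-G^\top\alpha_0-S\alpha_1)$ times the $N(0,\Sigma_E)$ density at $G-\gamma S-\eta Y$. Its square root is continuously differentiable in the parameters and its information matrix is continuous, so the model is differentiable in quadratic mean \citep[Lemma 7.6]{vaart}. Write $\psi=\psi(\epsilon_1)$ and $B=\mathrm{Id}+\nu\eta\alpha_0^\top$, which has determinant $\nu\ne0$. Then $G=(\gamma+\theta\eta)S+\nu\eta\epsilon_1+BE$. The scores, and the derivatives of $\theta$, are
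\[
\begin{array}{lll}
\text{parameter}&\text{score}&\text{derivative of }\theta\\
\alpha_1& S\psi&\nu\\
\gamma& S\Sigma_E^{-1}E&\nu\alpha_0\\
\alpha_0&(\gamma+\theta\eta)S\psi+\nu\eta(\epsilon_1\psi-1)+BE\psi&\nu(\gamma+\theta\eta)\\
\eta&\Sigma_E^{-1}\{\theta SE+\nu\epsilon_1E+\nu(EE^\top-\Sigma_E)\alpha_0\}\quad&\nu\theta\alpha_0 .
\end{array}
\]
The remaining scores span $\epsilon_1\psi-1$ and the entries of $EE^\top-\Sigma_E$, and $\theta$ does not depend on those parameters. The scores thus span the same space as the entries of
\[
S\psi,\quad SE,\quad E\psi,\quad E\epsilon_1,\quad \epsilon_1\psi-1,\quad EE^\top-\Sigma_E .
\]
Since $J>0$, the variables $\psi$ and $\epsilon_1$ are linearly independent, and the information matrix is non-singular.

Define $U_a$ and $U_\theta$ with $h(\epsilon_1)=(\sigma_1^2\psi-\epsilon_1)/J$ and $g(\epsilon_1)=\psi/I$. Both lie in the span of the scores. These functions satisfy \eqref{eq:orth}, satisfy \eqref{eq:gh} with $J$ in place of $J_m$ and $\Ex(g\psi)$ in place of $\Ex g'$, and have $\Ex(h\psi)=1$. By independence, the covariances of $U_\theta$ with the scores are the derivatives of $\theta$. The covariance of $U_a$ with the score for $\alpha_1$ is one. Its covariance with the score for $\alpha_0$ is $\gamma+\theta\eta-B(\gamma+\alpha_1\eta)=0$, and its covariances with the other scores vanish by \eqref{eq:orth} and independence. So $U_\theta$ and $U_a$ are the efficient influence functions for $\theta$ and $\alpha_1$, and the bound for $\beta_0$ is $\var(U_\theta-U_a)=V_I(J)$.

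If $\alpha_1$ is known, the other scores span the orthogonal complement of $U_a$ in the same space. The efficient influence function is the projection of $U_\theta$ on that complement. By the calculation in the previous proof, its variance is $V_C(J)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Under $P$, the distribution of $Y$ given $S$ is $N(\beta_0S,\sigma^2)$ with $\sigma^2=V_0\Sigma_{SS}$. By normality, $G=\gamma'S+\eta'Y+E'$ for some $\gamma'$ and $\eta'$, with $E'$ normal and independent of $(S,Y)$. Let $P_0$ keep this equation and the distributions of $S$ and $E'$, but take $Y\sim N(0,\sigma^2)$ independent of $(S,E')$. This is model \eqref{eq:model} with $\alpha_0=0$, $\alpha_1=0$ and $\epsilon_1=Y$.

In a normal model with $\alpha_1=0$, the vector $\omega$ is the coefficient of $SG$ in the log density of $G$ given $(S,Y)$. It is therefore unchanged. The matrices $\Sigma^{-1}$ under $P$ and $P_0$ differ only in their $(Y,S)$ blocks, and by a bounded amount. Also $P_0$ is the distribution under $P$ of $Z-\beta_0S(1,0,\eta'^\top)^\top$, where $|\beta_0|$, $\Vert\eta'\Vert_\infty$, $\sigma$ and $1/\sigma$ are bounded in terms of $K$. These facts give Assumption~\ref{a:tails}.

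Since $G$ has the same distribution given $(S,Y)$ under both, the conditional expectation of a test given all the pairs $(S_i,Y_i)$ is the required randomized test. The Kullback--Leibler divergence between the two samples is $n\beta_0^2/(2V_0)$, and Pinsker's inequality gives the bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $S,A_0,\dots,A_k$ be independent and uniform on $[-1,1]$. For $t>0$ put
\[
Y=tA_0+A_1+\dots+A_k,\qquad G_j=jS+Y-A_j\quad(j=1,\dots,k).
\]
Then $Z$ is bounded and $\Sigma$ is non-singular. For each $l\in\{1,\dots,k\}$ we have $Y=G_l-lS+A_l$, and $G_l-lS$ does not involve $A_l$. So \eqref{eq:model} holds with $\epsilon_1=A_l$, $\alpha_0$ the $l$th coordinate vector, $\alpha_1=-l$, $\gamma_j=j$, $\eta_l=0$, and $\eta_j=1$ for $j\ne l$. In this representation $\beta_0=l$ and $\pi=1/(k+t^2)$. Take $t$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
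We use the notation and results of Step 1 of the proof of Theorem~\ref{thm:initial}. Let $\pi_0=1/(k+1)+1/(2K)$. Choose matrices $X_1,X_2,\dots$ that satisfy the constraints of \eqref{eq:sdp} together with the linear constraints
\[
\ip y{\Pi_jy}\ge\pi_0|y|^2,\qquad \tr(\Pi_j\Pi_l)\le\pi_0^2/2\quad(l<j),
\]
where $\Pi_j=X_j\hat\Sigma$, and stop when no further choice exists. After $N$ choices the largest eigenvalue of $\sum_j\Pi_j$ is at least $N\pi_0$, while the trace of its square is at most $N+N^2\pi_0^2/2$. Hence $N\le2/\pi_0^2$.

At termination $\bar w\bar w^\top$ is not a possible choice, so $\ip{\bar w}{\Pi_l\bar w}>\pi_0^2/2$ for some $l$. For each $j$, consider the span of the eigenvectors of $\Pi_j$ with eigenvalue at least $\pi_0^2/4$. It has dimension at most $4/\pi_0^2$, and its unit vectors are admissible by \eqref{eq:l1}. Let $\mathcal N$ be the union of $\zeta$-nets of these unit spheres, which can be taken of size polynomial in $L$. By \eqref{eq:eigen}, some $x_0\in\mathcal N$ has $|x_0-\bar w|=O(\zeta^{1/2})$.

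Now compute $\hat T_t$ on the second fold, so that $\hat T_t=T_t+O(\kappa)$ on $\mathcal N^3$ by Lemma~\ref{lem:conc}. Retain $x\in\mathcal N$ if
\[
\ip xy^2\ge\pi_0|y|^2,\qquad |\ip x{e_S}|\le\zeta^{1/4},\qquad \max_{t\in\mathcal T}|\hat T_t(x,x,x)|\ge\zeta^{1/8},
\]
\[
|\hat T_t(x,v,v')-\hat T_t(x,x,x)\ip xv\ip x{v'}|\le\zeta^{1/4}\qquad(v,v'\in\mathcal N,\ t\in\mathcal T).
\]
The form $T_t$ is bounded with respect to $\Vert\cdot\Vert_\Sigma$, and $\cov(\epsilon_1,S)=0$. Lemma~\ref{lem:normal} therefore shows that $x_0$ is retained.

Let $x$ and $x'$ be retained. Put $q=\ip x{x'}$, $A=\hat T_t(x,x,x)$ and $A'=\hat T_t(x',x',x')$, with $t$ chosen so that $|A|\ge\zeta^{1/8}$. Evaluating each of $\hat T_t(x,x,x')$ and $\hat T_t(x,x',x')$ in two ways gives $Aq=A'q^2+O(\zeta^{1/4})$ and $Aq^2=A'q+O(\zeta^{1/4})$. Hence $q(1-q^2)=O(\zeta^{1/8})$, so any two retained vectors are nearly orthogonal or nearly parallel. Keep a maximal set of them whose pairwise inner products are at most $1/2$ in absolute value. If $k+1$ were kept, Bessel's inequality would give $(k+1)\pi_0\le1+o(1)$, which is false. By maximality, exactly one kept vector is nearly parallel to $x_0$, and it is within $o(1)$ of $\pm w/\sigma_1$ in $\Vert\cdot\Vert_\Sigma$.

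If $E$ is normal, it contributes only a quadratic term to the log characteristic function of $Z$. Then $T_t(x,x,x)$ is a combination, with bounded coefficients, of $\cov(x^\top Z,\epsilon_1)^3$ and $\cov(x^\top Z,S)^3$. A retained vector nearly orthogonal to $x_0$ would have $\max_t|\hat T_t(x,x,x)|=O(\zeta^{3/8})$, which is impossible. So only one vector is kept.

Finally, use each kept vector in place of $\hat x$ in Section~\ref{sec:incomplete}. Match each kept vector of the first rotation with the kept vector of each other rotation that has the largest absolute sample correlation with it, and average the three estimates. Sample and population correlations of admissible vectors differ by $o(1)$, so with probability tending to one the three vectors near $\pm w/\sigma_1$ are matched together. Each of them is determined by the first two folds of its rotation, and Lemma~\ref{lem:conc} holds on the second fold uniformly over $\mathcal N$. Step 3 of the proof of Theorem~\ref{thm:initial}, and the proofs of Theorems~\ref{thm:incomplete} and~\ref{thm:complete}(i), therefore apply to this entry of the list.
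\end{proof}

\end{document}
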